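# Representation Theorems for Smooth Activations that Beat the ReLU Dependence on Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Bresler and Nagaraj showed that, on their Fourier classes $\mathcal G_K$, the optimal approximation exponent of ReLU networks is proportional to the number $D$ of hidden layers. We ask whether this law also holds for the other standard activations: logistic, tanh, softplus, ELU, SiLU and GELU. It does not.

1. For every $D\ge2$, these activations achieve the dimension-free ReLU rate with $D$ replaced by $D+\lfloor D/2\rfloor/160$.
2. Two hidden layers with $N$ units uniformly approximate sinusoids of frequency of order $N^{2+1/159}$, although they have only $O(N^2)$ parameters.
3. Any gain in the exponent needs weights of size $\exp(N^{\Omega(1)})$. For the first five activations, weights of size $\exp(N^{O(1)})$ suffice.

The gain comes from the non-rigidity of Hankel matrices, which allows a long row of equally spaced Gaussians to be written with few products. We do not determine the optimal exponent.

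## 1 Introduction

A standard explanation of the benefit of depth is that composition multiplies oscillations. Along a line, a ReLU network with $N$ units in a fixed number $D$ of hidden layers can oscillate of order $N^D$ times, and no more [1]. Bresler and Nagaraj [2] turned this count into sharp representation theorems for classes defined, following Barron [3], by Fourier moments. Liao and Ming [4] found the sharp exponent on the unit ball of a single Fourier norm, and [5] treats other losses.

The lower bounds in these papers count linear pieces, so they do not apply to tanh or GELU. The general oscillation bound for tanh networks is exponential in $N^2$ [6]. Under restrictions on the weights, sigmoid networks and spline networks can simulate each other [7], which suggests that $N^D$ might be the truth for all the usual activations.

The known advantages of other activations are of a different kind. Smooth activations help at fixed depth when the target is very smooth [8]. Specially designed or periodic activations can give arbitrary accuracy at fixed size [9, 10]. Neither fact concerns rough targets and standard activations.

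The algebraic work closest to ours concerns Koiran's real $\tau$-conjecture, which bounds the number of real roots of sums of products of sparse polynomials [11, 12]. A very recent preprint [13] disproves it. Approximating a sinusoid requires control of the spacing of the roots as well as their number. We obtain this control by a direct construction that does not use [13]. Remark 3 discusses the connection.

In this paper we show that the standard activations improve the exponent at every depth $D\ge2$. We also show that large weights are necessary for this. Our main tool is a low-rank plus sparse decomposition based on the Croot–Lev–Pach lemma [14]. Such decompositions were introduced in the study of matrix rigidity [15, 16]. For Hankel matrices, Dvir and Liu [17] save a subpolynomial factor in rank with a very sparse correction. We need a polynomial saving in rank and can afford a denser correction, so we prove an elementary variant.

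**Organization.** Section 2 sets up the problem and Section 3 explains the construction. Section 4 states the results. Section 5 collects the lemmas used in the proofs of Sections 6 and 7. The appendix proves those lemmas.

## 2 Notation, Activations, and Fourier Norms

**Notation.** Let $\mathrm{sig}(x)=1/(1+e^{-x})$ and let $\Phi$ be the standard normal distribution function. The activation $\sigma$ is one of the following:

- the logistic function $\mathrm{sig}$, or $\tanh$;
- softplus, $\log(1+e^x)$;
- ELU, equal to $x$ for $x\ge0$ and to $e^x-1$ for $x<0$;
- SiLU, $x\,\mathrm{sig}(x)$;
- GELU, $x\Phi(x)$.

A network of depth $D$ is a composition of $D$ maps $x\mapsto\sigma(Wx+b)$, followed by an affine map to $\mathbb R$. Its number of units is the sum of the $D$ widths. The word *weights* includes biases, and bounds on weights refer to absolute values.

The constants $c,C$, and those implicit in $O(\cdot)$, depend only on $D$ and $\sigma$ unless stated otherwise. We write $\{t\}$ for the fractional part of $t$.

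**Fourier norms.** Let $f:\mathbb R^d\to\mathbb R$ have a Fourier transform $F$ that is a finite complex measure. With $\nu=(2\pi)^{-d}|F|$ and a suitable phase $\theta$,
$$f(x)=\int\cos\big(\langle\xi,x\rangle+\theta(\xi)\big)\,\nu(d\xi).\tag{1}$$
As in [2], put $C_f^\alpha=\int\|\xi\|^\alpha\,\nu(d\xi)$, and let $\mathcal G_K$ consist of the functions with $C_f^0+C_f^{1/K}<\infty$. We work on the Euclidean ball $B_d(r)$ and use the norms
$$\|f\|_s=\int(1+r\|\xi\|)^s\,\nu(d\xi).$$
Thus $f\in\mathcal G_K$ exactly when $\|f\|_{1/K}<\infty$. For $2sD\le1$, the worst-case square loss of depth $D$ ReLU networks over $\|f\|_s\le1$ is of order $N^{-2sD}$ [4].

## 3 Using Exponential Tails to Improve Representation

The construction has four steps.

1. The tails of $\sigma$ provide real exponentials. A first layer can therefore compute functions $e^{\lambda u}$, and a second layer can multiply linear combinations of them.
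2. A sum of $n^3$ equally spaced Gaussians can be written with $O(n)$ exponentials and $O(n^{2-\varepsilon})$ products.
3. This leaves the first layer much narrower than the second. We fill it with $n^{1-\varepsilon}$ localized translates of the exponentials, all feeding the same products. The result is $n^{4-\varepsilon}$ Gaussians from $O(n^{2-\varepsilon})$ units.
4. With periodic coefficients, the Gaussians form a sawtooth. Composing sawtooths multiplies their frequencies, as in [1, 2]. A random translation then gives an estimator for a sinusoid.

To see where the saving comes from, write the center of a Gaussian as $k=a+nb+n^2c$ with $0\le a,b,c<n$. In $e^{-\tau k^2}$ the three digits interact only in pairs. Enumerating two digits gives $n^2$ products, which would reproduce the ReLU law.

However, the interaction of $a$ and $b$ can be written as a function of $a+b$, and every such matrix is low-rank plus sparse. For the low-rank part we enumerate $c$. For the sparse part we enumerate the nonzero entries $(a,b)$. Each part then costs polynomially fewer than $n^2$ products.

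## 4 Main Results

Define
$$\gamma_D=D+\frac{\lfloor D/2\rfloor}{160}.$$

**Theorem 1.** *Let $D\ge2$, $N\ge2$, $s>0$ and $\|f\|_s<\infty$. For every probability measure $\mu$ on $B_d(r)$, some $\sigma$-network $\hat f$ of depth $D$ with at most $N$ units satisfies*
$$\int(f-\hat f)^2\,d\mu\le C\,\|f\|_s^2\,N^{-\min(2s\gamma_D,\,1)}.$$
*If $r=1$, $\|f\|_s\le1$ and $\sigma$ is not GELU, the weights can be taken to be at most $\exp(N^C)$.*

**Remark 1.** The exponent is strictly better than the optimal ReLU exponent whenever $2sD<1$. To compare with the normalization of [2], take $K\ge\gamma_D$ and $s=1/(2K)$. By Cauchy–Schwarz, the loss is at most
$$C\big(r^{1/K}C_f^{1/K}C_f^0+(C_f^0)^2\big)N^{-\gamma_D/K}.$$
For ReLU, the sharp power in this inequality is $N^{-D/K}$.

The simplest instance of the gain is a single sinusoid, for which two ReLU layers need $\Omega(\omega^{1/2})$ units.

**Theorem 2.** *For every $\omega\ge2$, a $\sigma$-network of depth $2$ with $O(\omega^{159/319})$ units approximates $\cos(\omega t)$ within $1/\omega$, uniformly on $[-1,1]$.*

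For moderate weights, the ReLU lower bound survives.

**Theorem 3.** *Let $0<s\le1$, $N\ge1$, $B\ge2$ and $d=r=1$. Let $\mu$ be uniform on $[-1,1]$. There is an $f$ with $\|f\|_s=1$ such that every $\sigma$-network $\hat f$ of depth $D$, with at most $N$ units and weights at most $B$, satisfies*
$$\int(f-\hat f)^2\,d\mu\ge c\,\big(N^D\log^C(NB)\big)^{-2s}.$$

**Remark 2.** Weights of size $\exp(N^{o(1)})$ therefore cannot improve the exponent $2sD$. Theorem 1 is a statement about representation, and its mechanism is unavailable when the weights are polynomially bounded.

**Remark 3.** We do not claim that $1/160$ is optimal. Appendix A.5 shows that a counterexample of a particular shape to the Newton polygon $\tau$-conjecture would give loss $O(1/N)$ on every $\mathcal G_K$ at depth $4$. We have not established whether the polynomials of [13] have that shape, so that statement is conditional. Theorems 1–3 are unconditional.

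## 5 Technical Results

Throughout, $\varepsilon=1/80$, $n$ is a sufficiently large power of two, and
$$m=n^3,\qquad J=\lfloor n^{1-\varepsilon}\rfloor.$$
In this section $\sigma$ is not GELU. Appendix A.4 proves Lemmas 4 and 5 for GELU, without the bounds on the weights.

### 5.1 Exponentials, Products, and Steps

A *gate* is a network of depth $1$ with $O(1)$ units. A *step* is a measurable function $H:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$.

**Lemma 1.** *The following gates exist.*

1. *A gate $\beta$ with $|\beta(x)-e^x|\le Ce^{3x/2}$ for $x\le0$, and $|\beta(x)|\le Ce^{-|x|/2}$ for all $x$.*
2. *For each $A\ge2$, a gate with weights $e^{O(A)}$ that computes $xx'e^z$ within $e^{-A}$ whenever $|x|,|x'|\le e^A$ and $|z|\le A$.*
3. *For each $A\ge2$, a gate with weights $e^{O(A)}$ that is uniformly within $e^{-A}$ of some step.*

Item 2 includes the functions $x$, $x^2$ and $e^z$.

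### 5.2 Representing Sums of Gaussians with Few Products

**Lemma 2 (Hankel matrices).** *Let $G:\mathbb Z\to[-1,1]$. For $0\le a,b<n$ we can write*
$$G(a+b)=\sum_{\rho=1}^{R}U_\rho(a)V_\rho(b)+\Delta(a,b),$$
*where $R\le2n^{1-\varepsilon}$ and $\Delta$ has at most $n^{2-\varepsilon}$ nonzero entries. All values of $U_\rho$, $V_\rho$ and $\Delta$ are bounded by $n^{O(1)}$.*

Now fix $\tau\in[1/n,1]$ and an $n$-periodic function $g:\mathbb Z\to[-1,1]$. Set
$$\Theta(u)=\sum_{k=0}^{m-1}g(k)e^{-\tau(u-k)^2},\qquad \Psi(y)=\sum_{k=0}^{Jm-1}g(k)e^{-\tau(y-k)^2}.$$

**Lemma 3.** *There is a set $\Lambda\subset[0,2m]$ with $|\Lambda|\le3n$ and an identity*
$$\Theta(u)=\sum_iX_i(u)\,Y_i(u)\,e^{-\tau u^2+\kappa_iu}$$
*with at most $3n^{2-\varepsilon}$ terms. Here $\kappa_i\in[0,2m]$. Each $X_i$ and $Y_i$ is a linear combination of the functions $e^{\lambda u}$, $\lambda\in\Lambda$, with coefficients bounded by $\exp(n^{O(1)})$.*

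**Lemma 4.** *For every $A\ge n$ there is a network $\hat\Psi$ of depth $2$, with $O(n^{2-\varepsilon})$ units and weights $\exp(A^{O(1)})$, such that for $|y|\le4Jm$:*

1. *$|\hat\Psi(y)-\Psi(y)|\le e^{-n}$;*
2. *$|\hat\Psi(y)|\le e^{-A}$ if $y\notin[-3m,(J+3)m]$.*

### 5.3 Oscillators

Call $\phi:[-4,4]\to[-5,5]$ an *oscillator* of frequency $\Omega$ and leakage $\delta$ if
$$\Big|\int_{-1}^2\phi(v)e^{-i\Omega v}\,dv\Big|\ge\frac1{10},\qquad |\phi|\le\delta\ \text{ outside }[-1,2].$$

**Lemma 5.** *Let $D\ge2$, $\omega\ge1$ and $0<\delta\le1/2$. Some network of depth $D$ with at most $C_0\omega^{1/\gamma_D}$ units is an oscillator of frequency at least $\omega$ and leakage $\delta$. Here $C_0$ depends only on $D$ and $\sigma$. The weights are at most $\exp\big((\omega+\log(1/\delta))^{C}\big)$.*

## 6 Proofs of Theorems 1 and 2

### 6.1 The Fourier Classes

Write $\gamma=\gamma_D$. The norms increase with $s$, so we may assume $2s\gamma\le1$. By scaling, assume $r=1$ and $\|f\|_s=1$. Put $[\xi]=1+\|\xi\|$ and $\delta=1/N$.

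**A cosine from random translations.** Given $\xi$, apply Lemma 5 with $\omega$ the least power of two that is at least $[\xi]$. This gives an oscillator $\phi$ of frequency $\Omega\ge[\xi]$ with at most $2C_0[\xi]^{1/\gamma}$ units. Let
$$z=\int_{-1}^2\phi(v)e^{-i\Omega v}\,dv,\qquad t=\frac{\langle\xi,x\rangle}{\Omega}\in[-1,1].$$
For $S$ uniform on $[-3,3]$, define the depth $D$ network
$$\Gamma(x;\xi,S)=\operatorname{Re}\Big(\frac{6e^{i\theta(\xi)-i\Omega S}}{z}\Big)\,\phi(t+S).$$
A change of variables gives
$$6\,\mathbb E\big[e^{-i\Omega S}\phi(t+S)\big]=e^{i\Omega t}\int_{t-3}^{t+3}\phi(v)e^{-i\Omega v}\,dv.$$
The interval of integration contains $[-1,2]$, so the integral is within $3\delta$ of $z$. Hence, on $B_d(1)$,
$$|\Gamma|\le300,\qquad \big|\mathbb E_S\Gamma-\cos(\langle\xi,x\rangle+\theta(\xi))\big|\le30\delta.\tag{2}$$

**Sampling the frequencies.** We use the importance weights of [4]. Set
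$$\omega_0=\Big(\frac N{12C_0}\Big)^{\gamma},\qquad Z=\int_{[\xi]\le\omega_0}[\xi]^{-s}\,\nu(d\xi),\qquad l=\lceil Z\omega_0^{2s}\rceil.$$
Frequencies with $[\xi]>\omega_0$ contribute at most $\omega_0^{-s}$ to (1). If $Z=0$, the zero network therefore suffices.

Otherwise, draw $\xi_1,\dots,\xi_l$ independently from the probability measure $Z^{-1}[\xi]^{-s}\mathbf 1_{[\xi]\le\omega_0}\,\nu(d\xi)$. Draw independent shifts $S_j$, and put
$$\hat f(x)=\frac Zl\sum_{j=1}^l[\xi_j]^s\,\Gamma(x;\xi_j,S_j).$$
By (2), at every point of the ball,
$$|\mathbb E\hat f-f|\le\omega_0^{-s}+\frac{30}N,\qquad \operatorname{Var}\hat f\le\frac{300^2Z}{l}\le300^2\omega_0^{-2s}.$$
The expected square loss is thus at most $CN^{-2s\gamma}$.

**Counting units.** Since $1/\gamma-2s\ge0$,
$$\mathbb E[\xi_1]^{1/\gamma}\le\min\big(\omega_0^{1/\gamma},\ \omega_0^{1/\gamma-2s}/Z\big).$$
Also $l\le Z\omega_0^{2s}+1$. The expected number of units is therefore at most $4C_0\omega_0^{1/\gamma}=N/3$.

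By Markov's inequality, with probability at least $1/3$ neither the loss nor the number of units exceeds three times its expectation. Such a sample gives the required network. The bound on the weights follows from Lemma 5, because $\|\xi_j\|/\Omega\le1$ and $Z[\xi_j]^s/l\le1$. This proves Theorem 1. ∎

### 6.2 A Single Sinusoid

Take the least admissible $n$ with $Jm\ge2\omega$. Let $g(k)=(-1)^k$ and $\tau=1/\log n$. Poisson summation gives
$$\sqrt{\tau/\pi}\sum_{k\in\mathbb Z}(-1)^ke^{-\tau(y-k)^2}=2\sum_{j\ge1\text{ odd}}n^{-\pi^2j^2/4}\cos(\pi jy).$$
Put $y=Jm/2+\omega t/\pi$, and note that $Jm/2$ is even. For $|t|\le1$, this point is at distance at least $Jm/3$ from every integer omitted from $\Psi$. Lemma 4 now gives
$$\tfrac12\sqrt{\tau/\pi}\;n^{\pi^2/4}\,\hat\Psi(y)=\cos(\omega t)+O(n^{-2\pi^2}).$$
The error is below $1/\omega$, because $\omega\le n^4$. Finally,
$$n^{2-\varepsilon}=O\big(\omega^{(2-\varepsilon)/(4-\varepsilon)}\big)=O(\omega^{159/319}).$$
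This proves Theorem 2. ∎

## 7 Proof of Theorem 3

We replace $\sigma$ by a spline, as in [7], and then count sign changes, as in [1, 2].

**Replacing the activation.** For $p\ge2$, there is a piecewise polynomial $\tilde\sigma$ with $O(p)$ pieces of degree $O(p)$ such that $|\sigma-\tilde\sigma|\le e^{-p}$ on $\mathbb R$.

Indeed, outside $[-Cp,Cp]$ we can use the affine asymptotes of $\sigma$. Inside, we use Taylor polynomials at the midpoints of the intervals between consecutive integers. On each such interval $\sigma$ extends analytically to the unit disc about the midpoint, with bound $O(p)$. Degree $O(p)$ therefore suffices.

Let $\tilde f$ be the network $\hat f$ with $\sigma$ replaced by $\tilde\sigma$. Since $\sigma$ is Lipschitz, induction over the layers gives
$$|\hat f-\tilde f|\le(CNB)^De^{-p}.\tag{3}$$

**Counting sign changes.** Consider an interval on which all units before layer $j$ are polynomial. There, the inputs to layer $j$ have degree at most $(Cp)^{j-1}$. Each nonconstant input meets the breakpoints of $\tilde\sigma$ at most $(Cp)^j$ times. Layer $j$ thus multiplies the number of pieces by at most $1+N(Cp)^j$.

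We also cut at the zeros of the nonzero polynomial pieces of $\tilde f$. Up to finitely many points, this divides the line into at most
$$M=N^D\lceil Cp\rceil^{D(D+3)/2}$$
intervals, on each of which $\tilde f$ is nonnegative or nonpositive.

**The target.** Let $f(t)=a\cos(2\pi Mt)$ with $a=(1+2\pi M)^{-s}$, so that $\|f\|_s=1$. On at least $M$ of the $2M$ periods in $[-1,1]$, the function $\tilde f$ keeps one sign. Each such period contributes at least $a^2/(4M)$ to $\int_{-1}^1(f-\tilde f)^2$. Hence
$$\|f-\tilde f\|_{L^2(\mu)}\ge a/\sqrt8.$$

Take $p=C_1\log(NB)$ with $C_1$ large. Then the right side of (3) is at most $a/10$, and $\|f-\hat f\|_{L^2(\mu)}\ge a/4$. Substituting the value of $a$ proves Theorem 3. ∎

## A Supplementary Material

### A.1 Gates – Proofs

**Proof of Lemma 1.** The case of tanh reduces to the logistic case, because $\tanh x=2\,\mathrm{sig}(2x)-1$. For Item 1, use the following combinations.

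| Activation | $\beta(x)$ |
|---|---|
| logistic | $\sigma(x)-\sigma(2x)$ |
| softplus | $\sigma(x)-\sigma(2x)/2$ |
| ELU | $\sigma(x)-2\sigma(2x)+\sigma(3x)$ |
| SiLU | $e^{-1}\rho(x+1)-\rho(x)$, where $\rho(x)=\sigma(x)-\sigma(2x)/2$ |

In each case $\beta(x)=e^x+O((1+|x|)e^{2x})$ for $x\le0$, and $\beta(x)=O((1+x)e^{-x})$ for $x\ge0$.

For Item 2, let $\eta=e^{-7A}$. The expression
$$\eta^{-2}e^z(e^{\eta x}-1)(e^{\eta x'}-1)$$
is within $3e^{-3A}$ of $xx'e^z$. It is a combination of four exponentials $e^v$, where $v$ is affine in the inputs and $v\le A+1$. Replace each by $e^T\beta(v-T)$. The error in this replacement is at most $Ce^{3v/2-T/2}$, so $T=O(A)$ suffices.

For Item 3, use $\sigma(Tx)$ in the logistic case and $\big(\sigma(T(x+1))-\sigma(Tx)\big)/T$ otherwise, with $T=Ce^A$. The second choice works because $\sigma-\mathrm{ReLU}$ is bounded. ∎

### A.2 Sums of Gaussians – Proofs

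**Proof of Lemma 2.** Let $n=2^h$, and let $a_i,b_i$ be the binary digits of $a,b$. Then $G(a+b)$ is a function of $v=(a_i+b_i)_i\in\{0,1,2\}^h$. Define
$$Q_0(v)=1,\qquad Q_1(v)=v-1,\qquad Q_2(v)=v(v-1),$$
and assign the levels $\ell(1)=0$, $\ell(0)=1$, $\ell(2)=2$. Note that $Q_j(v)=0$ whenever $j>\ell(v)$.

The $Q_j$ form a basis of the functions on $\{0,1,2\}$, so
$$G(a+b)=\sum_{j\in\{0,1,2\}^h}c_j\prod_iQ_{j_i}(v_i).$$
The change of basis is a tensor power of a fixed matrix, which gives $|c_j|\le C^h$. Let $G_0$ be the part of the sum with $\sum_ij_i\le13h/15$, and let $\Delta$ be the rest.

*Sparsity.* If $\Delta(a,b)\ne0$, then $\sum_i\ell(v_i)>13h/15$. The four pairs of bits have levels $0,0,1,2$. Taking $z=7/6$, the number of such pairs $(a,b)$ is at most
$$z^{-13h/15}(2+z+z^2)^h\le4^he^{-0.0096h}\le n^{2-\varepsilon},$$
because $\varepsilon\log2<0.0087$.

*Rank.* On the bits, $G_0$ is a multilinear polynomial of degree at most $13h/15$. Each monomial has degree at most $13h/30$ in the bits of $a$ or in the bits of $b$. As in [14], group the monomials by this low-degree factor. Each group is one product $U_\rho(a)V_\rho(b)$. By Hoeffding's inequality, the number of groups is at most
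$$2\sum_{i\le13h/30}\binom hi\le2ne^{-2h/225}\le2n^{1-\varepsilon}.$$
All the values involved are bounded by $C^h=n^{O(1)}$. ∎

**Proof of Lemma 3.** Write $k=a+nb+n^2c$ with $0\le a,b,c<n$. We complete the square as in Bluestein's chirp transform:
$$k^2=n(a+b)^2+\big[(1-n)a^2+2n^2ac+n^4c^2\big]+\big[(n^2-n)b^2+2n^3bc\big].$$
Since $g(k)=g(a)$, this gives
$$g(k)e^{-\tau k^2}=G(a+b)\,p_{ac}\,q_{bc},\qquad G(v)=e^{-\tau nv^2},$$
with $|p_{ac}|,|q_{bc}|\le\exp(n^{O(1)})$. By Lemma 2,
$$\begin{aligned}
e^{\tau u^2}\Theta(u)={}&\sum_{c,\rho}e^{2\tau n^2cu}\Big(\sum_aU_\rho(a)p_{ac}e^{2\tau au}\Big)\Big(\sum_bV_\rho(b)q_{bc}e^{2\tau nbu}\Big)\\
&+\sum_{\Delta(a,b)\ne0}e^{2\tau(a+nb)u}\Big(\sum_c\Delta(a,b)p_{ac}q_{bc}e^{2\tau n^2cu}\Big)\cdot1 .
\end{aligned}$$
The first line has at most $2n^{2-\varepsilon}$ terms and the second at most $n^{2-\varepsilon}$. Take $\Lambda=\{2\tau n^ia:0\le i\le2,\ 0\le a<n\}$, which contains $0$. ∎

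**Proof of Lemma 4.** Put $u_j=y-jm$, so that $\Psi(y)=\sum_{j=0}^{J-1}\Theta(u_j)$. Split the indices $j$ into residue classes modulo $32$. We build one network for each class and add the results. Below, $j$ runs over one class, and $I_j=\{y:|u_j|\le3m\}$.

*Step 1: a common exponent.* By Lemma 3,
$$\Theta(u_j)=\sum_iX_{ij}Y_{ij}\,e^{-\tau y^2+\kappa_iy},$$
where
$$X_{ij}=X_i(u_j)\exp\big(2\tau jmu_j+\tau j^2m^2-\kappa_ijm\big),\qquad Y_{ij}=Y_i(u_j).$$
Let $\Lambda_j=\Lambda\cup(\Lambda+2\tau jm)$, a set of at most $6n$ nonnegative numbers. Both $X_{ij}$ and $Y_{ij}$ are combinations of the functions $e^{\lambda(u_j-4m)}$, $\lambda\in\Lambda_j$. Their coefficients are bounded by some $M=\exp(n^{O(1)})$.

*Step 2: localization.* Let $H$ be any step. None of the estimates below depends on its choice. For a parameter $w\ge1$, define
$$\psi_{j\lambda}(y)=\beta\big((w+\lambda)(u_j-4m)\big),$$
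$$E(y)=w\Big(4m-y+m\sum_jj\,\big[H(u_j+4m)-H(u_j-4m)\big]\Big).$$

Fix $y\in I_j$. Then $E=w(4m-u_j)\in[wm,7wm]$. For every other index $j'$ in the class, $|u_{j'}-4m|\ge25m$. Item 1 of Lemma 1 gives
$$e^E\psi_{j\lambda}=e^{\lambda(u_j-4m)}+O(e^{-wm/2}),\qquad e^E\psi_{j'\lambda}=O(e^{7wm-25wm/2}).\tag{4}$$

In $X_{ij}$, replace each $e^{\lambda(u_j-4m)}$ by $\psi_{j\lambda}$. Sum the results over $j$ and call the sum $\tilde X_i$. Define $\tilde Y_i$ in the same way. By (4), on $I_j$,
$$e^E\tilde X_i=X_{ij}+O(n^2Me^{-wm/2}),$$
and likewise for $\tilde Y_i$.

On $I_j$ we have $|X_{ij}|,|Y_{ij}|\le6nM$. Also $e^{-\tau y^2+\kappa_iy}\le e^{nm^2}$ for all $y$. Hence, for a suitable $w=A^{O(1)}$, the single function
$$\Sigma(y)=\sum_i\tilde X_i\tilde Y_i\,e^{2E-\tau y^2+\kappa_iy}$$
is within $e^{-2A}$ of $\Theta(u_j)$ on every $I_j$.

*Step 3: suppressing the gaps.* Let
$$\chi(y)=\sum_j\big[H(u_j+5m/2)-H(u_j-5m/2)\big].$$
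This function takes values in $[0,1]$. It equals $1$ where some $|u_j|\le2m$, and it vanishes outside $\bigcup_jI_j$.

Since $\beta$ is bounded, $|\Sigma|\le\exp(A^{O(1)})$ on $|y|\le4Jm$. Choose $T=A^{O(1)}$ with $e^{-T}|\Sigma|\le e^{-2A}$ there, and put $\Sigma^*=\Sigma\,e^{-T(1-\chi)}$. Then $|\Sigma^*|\le e^{-2A}$ outside $\bigcup_jI_j$.

For $|u|\ge2m$ we have $|\Theta(u)|\le me^{-\tau m^2}\le me^{-n^5}$. It follows that, throughout $|y|\le4Jm$,
$$\Big|\Sigma^*-\sum_j\Theta(u_j)\Big|\le e^{-2A}+Jme^{-n^5}.$$

*Step 4: implementation.* We have $\Sigma^*=\sum_i\tilde X_i\tilde Y_ie^{Z_i}$ with $|Z_i|\le A^{O(1)}$. The quantities $\tilde X_i,\tilde Y_i,Z_i$ are affine in the $\psi_{j\lambda}$, the steps, $y$ and $y^2$. The first layer supplies these functions with $O(nJ)$ gates. The second layer uses one product gate for each of the at most $3n^{2-\varepsilon}$ indices $i$.

An error of $e^{-A'}$ in each gate changes the output by at most $\exp(A^{O(1)})e^{-A'}$. Lemma 1 with a large enough $A'=A^{O(1)}$ therefore implements $\Sigma^*$ within $e^{-2A}$. Adding the $32$ networks proves both claims. ∎

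### A.3 Oscillators – Proofs

**Proof of Lemma 5.**

*A sawtooth in two layers.* Let $P$ be a power of two in $[\log^4n,\,2\log^4n)$. Take $\tau=1/P$ and $g(k)=\{k/P\}$, and let $L$ be the integer $Jm/P$. Define
$$W(t)=\sqrt{\tau/\pi}\;\hat\Psi(Jmt).$$
Poisson summation and its derivative in $y$ give
$$\sqrt{\tau/\pi}\sum_{k\in\mathbb Z}e^{-\tau(y-k)^2}=1+O(e^{-P}),\qquad \sqrt{\tau/\pi}\sum_{k\in\mathbb Z}\frac{k-y}{P}\,e^{-\tau(y-k)^2}=O(e^{-P}).$$
Since $0\le g\le1-1/P$, the function $W$ maps $[-4,4]$ into $[-e^{-n},1+e^{-n}]$.

Suppose that $t\in[0,1]$ and $\operatorname{dist}(Lt,\mathbb Z)\ge P^{-1/4}$. Put $y=Jmt$. Every integer $k$ with $|k-y|<P^{3/4}$ lies in $[0,Jm)$ and satisfies $g(k)=\{Lt\}+(k-y)/P$. The other integers contribute $O(e^{-\sqrt P/2})$ to the sums above. Thus
$$|W(t)-\{Lt\}|\le\zeta:=Ce^{-\sqrt P/2}.\tag{5}$$
The error $\zeta$ decays faster than every power of $n$.

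*Composition.* Compose $q=\lfloor D/2\rfloor$ such networks. If $D$ is odd, put $L'=\lfloor n^{2-\varepsilon}\rfloor$ and add one layer that implements, within $e^{-n}$, the function
$$t\mapsto L't-\sum_{i=1}^{L'-1}H\big(n(L't-i)\big).$$
This function is bounded by $2$ on $[-e^{-n},1+e^{-n}]$. It equals $\{L't\}$ when $t\in[0,1]$ and $\operatorname{dist}(L't,\mathbb Z)\ge1/n$. If $D$ is even, put $L'=1$.

Call the resulting network $\phi_0$, and let $L_*=L^qL'$. The network has depth $D$ and $O(n^{2-\varepsilon})$ units.

Outside a subset of $[0,1]$ of measure $O(P^{-1/4})$, all of $Lt,\dots,L^qt,L_*t$ are at distance at least $2P^{-1/4}$ from $\mathbb Z$. For such $t$, induction using (5) gives
$$\phi_0(t)=\{L_*t\}+O(L_*\zeta).$$
At every stage the accumulated error is far smaller than the margin $P^{-1/4}/L$, so the next stage's estimate applies.

*Leakage.* Write $\phi_0=\phi_1\circ W$, where $\phi_1$ is the identity if $D=2$. Build the stages of $\phi_1$ with $A=n$. Then $\phi_1$ has Lipschitz constant $\exp(n^{O(1)})$.

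Build the first stage with a large enough $A=n^{O(1)}+\log(1/\delta)$, and set $\phi=\phi_0-\phi_1(0)$. Then $|\phi|\le5$. By Item 2 of Lemma 4, $|\phi|\le\min(\delta,1/n)$ outside $[-3/J,1+3/J]$. With $\Omega=2\pi L_*$, as $n\to\infty$,
$$\int_{-1}^2\phi(t)e^{-i\Omega t}\,dt=\int_0^1\{L_*t\}e^{-2\pi iL_*t}\,dt+o(1)=\frac{i}{2\pi}+o(1).$$
So $\phi$ is an oscillator.

*Frequency.* We have
$$L\ge\frac{n^{4-\varepsilon}}{4\log^4n},\qquad \frac{4-\varepsilon}{2-\varepsilon}=2+\frac1{159}>2+\frac1{160}.$$
Hence $L_*\ge(n^{2-\varepsilon})^{\gamma_D}$ for large $n$. Take the least admissible $n$ for which the right side is at least $\omega$. ∎

### A.4 The GELU Activation

For GELU, let
$$\beta(x)=\sqrt{2\pi}\,\big(\sigma(2x)/2-\sigma(x)\big)=\sqrt{2\pi}\,x\big(\Phi(2x)-\Phi(x)\big).$$
This function is even and bounded, and $\beta(x)\sim e^{-x^2/2}$ as $|x|\to\infty$. In particular, $e^{T^2/2}\beta(T-v/T)\to e^v$ locally uniformly as $T\to\infty$. So Item 2 of Lemma 1 holds without its bound on the weights. Item 3 is unchanged.

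In Step 2 of the proof of Lemma 4, put $v_j=u_j-4m$ and use
$$\psi_{j\lambda}=\beta(wv_j-\lambda/w).$$
Choose $E$ to equal $w^2v_j^2/2$ on each $I_j$. We can take $E$ to be $w^2y^2/2$ plus a continuous piecewise linear function with at most $2J$ breakpoints. The first layer approximates this to any accuracy with $O(J)$ units, because $\sigma(Tx)/T\to\mathrm{ReLU}(x)$ uniformly.

On $I_j$ we have $m\le|v_j|\le7m$ and $|v_{j'}|\ge25m$. Therefore, as $w\to\infty$,
$$e^E\psi_{j\lambda}\to e^{\lambda v_j},\qquad e^E\psi_{j'\lambda}\to0$$
uniformly on $I_j$. These limits replace (4). The remaining arguments for Lemmas 4 and 5 apply unchanged, with the constants chosen successively large enough. ∎

### A.5 A Conditional Strengthening

**Proposition 1.** *Suppose that, for every $\eta>0$ and all large powers of two $m$, there is a real polynomial $\Pi(X,Y)$ with the following properties.*

1. *It is a sum of at most $m^\eta$ products, each of at most $m^\eta$ real polynomials with at most $m^\eta$ monomials.*
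2. *Every monomial $X^jY^l$ of $\Pi$ has $l\ge j^2$, and $X^jY^{j^2}$ occurs for every $0\le j<m$.*

*Then for every $s>0$, $\sigma$-networks of depth $4$ achieve square loss at most $C_s\|f\|_s^2/N$ in the setting of Theorem 1.*

**Proof.** Let
$$Q(y)=\Pi(e^{2Ty},e^{-T})\,\Pi(-e^{2Ty},e^{-T})-e^{T'(y-m)}-e^{-T'(y+1)}.$$
Under either substitution, $X^jY^l$ has modulus $e^{Ty^2}e^{-T((y-j)^2+l-j^2)}$. Choose $T$ large, and then $T'$ large. Then $Q$ has sign $(-1)^j$ on $|y-j|\le0.49$ for each $0\le j<m$. It is also negative on $[-4m,-2]\cup[m+1,4m]$.

Three layers with $m^{O(\eta)}$ units approximate $Q$ arbitrarily well on $[-4m,4m]$:

- The first layer computes the exponentials, and hence the sparse factors $x_i$.
- The second computes the powers $x_i^l$, by finite differences in $z$ of $e^{zx_i}$.
- The third computes each product $x_1\cdots x_q$ by finite differences in $z$. By Newton's identities, this product is the coefficient of $z^q$ in
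$$\exp\Big(\sum_{l=1}^q\frac{(-1)^{l-1}z^l}{l}\sum_ix_i^l\Big).$$

A fourth layer applies a step to a large multiple of the approximation to $Q(mt)$. The resulting Fourier coefficient at frequency $\pi m$ has modulus at least $1/\pi-0.02-o(1)$. We obtain an oscillator with $m^{O(\eta)}$ units and arbitrarily small leakage.

The argument of Section 6.1 therefore applies with any $\gamma\ge1$. Taking $\gamma\ge1/(2s)$ completes the proof. ∎
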